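# THE EXACT DIMENSION OF SMOOTHNESS IN THE MULTIPLIER RULE FOR EFFICIENT SOLUTIONS OF VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong obtained multipliers for efficient solutions of constrained vector equilibrium problems in Banach spaces when the ordering cone $C$ may have empty interior. His objective is continuously Fréchet differentiable with surjective derivative. Keeping his other assumptions, we show that a continuous objective need only be strictly differentiable, with a common rate, on the affine subspaces of a certain dimension $d(C)$ through the solution. We give a formula for $d(C)$ and prove that it is the least possible dimension for every closed convex pointed cone $C\ne\{0\}$ in every Banach space. It is finite exactly when the closure of $C-C$ has finite codimension, and it equals $2$ for the positive cones of $\ell^p$ and $L^p(0,1)$, $1\le p<\infty$. Applications to vector optimization and vector variational inequalities are included.

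*Mathematics Subject Classification*: 90C29, 90C46, 49K27, 49J50.

*Key words and phrases*: Vector equilibrium problem, efficient solution, Ljusternik theorem, generating cone, Baire category.

## 1. Introduction

The positive cones of $\ell^p$ and $L^p(0,1)$, $1\le p<\infty$, have no interior points. For vector equilibrium problems ordered by such cones, separation alone does not produce multipliers. One must first turn an improving direction into an exact solution of a nonlinear inclusion. Gong [1, Theorem 3.1] did this with Ljusternik's theorem. He assumed that the objective is $C^1$ near the solution with surjective derivative, that the constraint mapping is Fréchet differentiable at the solution, and that the constraint cone has interior points.

Several ways of relaxing such assumptions are known. Robinson [2] and Zowe and Kurcyusz [3] replaced surjectivity by a condition involving the cone. Liu, Lü, Zhang and Zhang [4] used a finite codimensionality condition together with a uniform continuity assumption on variations. Zheng and Ng [5], Bao and Mordukhovich [6], and Durea and Strugariu [7] treated nonsmooth data and cones with empty interior; their conditions involve coderivatives in place of the derivative at the solution. Chelmuş, Durea and Florea [8] gave directional results of this kind. For finitely many scalar constraints, Halkin [9] showed that continuity near the solution and Fréchet differentiability at it suffice, and Blot [10] and Yilmaz [11] refined his theorem. Halkin's assumptions do not suffice for the cones above, as Case 2 in the proof of Theorem 3.3 shows.

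We ask whether smoothness can be tested on subspaces of a fixed finite dimension, with constants and neighborhoods that depend arbitrarily on the subspace. Let $m$ be the codimension of $\overline{C-C}$. For objectives that are continuous away from the solution and strictly differentiable on these subspaces with a common rate (Definition 2.2), the least dimension for which Gong's rule holds is

$$
d(C)=\begin{cases}1,&\operatorname{int}C\neq\emptyset,\\ \max\{2,m+1\},&\operatorname{int}C=\emptyset\text{ and }C-C\text{ is closed},\\ \max\{3,m+2\},&C-C\text{ is not closed}.\end{cases}\tag{1}
$$

Theorem 3.1 proves the rule in dimension $d(C)$, and Theorem 3.3 gives a counterexample in each smaller dimension, for each closed convex pointed cone $C\neq\{0\}$. Theorem 3.2 allows the constraint cone to have empty interior as well. When $d(C)$ is $1$ or $\infty$, Theorem 3.1 is essentially classical. The new cases are those in between, where the objective may be unbounded near the solution and may violate the conclusion of Ljusternik's theorem.

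The use of Robinson's condition and the final separation argument are standard, and the iteration in Lemma A is that of Ljusternik and Graves [12]. Passing from restrictions of a mapping to joint regularity by Baire category is also an established idea; compare Bochnak and Siciak [13] and Zajíček [14]. Here, however, regularity at generic points of the space would not help, since the improving directions may form a nowhere dense set. We apply the category argument inside that set and join nearby points by two segments lying in different subspaces. One counterexample relies on the retraction theorem of Benyamini and Sternfeld [15].

## 2. Preliminaries and Definitions

All spaces $X,Y,Z,V,W$ are real Banach spaces, and $\mathcal L(X,Y)$ denotes the bounded linear operators. We fix a closed convex pointed cone $C\ne\{0\}$ in $Y$ and a closed convex cone $K$ in $Z$, with dual cones $C^*$ and $K^*$. (The assumption $C\ne\{0\}$ is also used in the proof in [1].) A cone $D\subset W$ is *generating* if $D-D=W$. For any closed convex cone $D$, the number $d(D)\in\{1,2,\dots,\infty\}$ is defined as in (1).

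Let $S\subset X$ be nonempty, open and convex. Given $F:S\times S\to Y$ and $g:S\to Z$, put
$$A=\{x\in S:g(x)\in-K\},\qquad F_{\bar x}=F(\bar x,\cdot).$$

**Definition 2.1.** A point $\bar x\in A$ is an *efficient solution* of the constrained vector equilibrium problem (VEPC) if no $x\in A$ satisfies $F(\bar x,x)\in-C\setminus\{0\}$.

The choice $F(x,x')=f(x')-f(x)$ gives the vector optimization problem (VOPC). The choice $F(x,x')=(Tx)(x'-x)$, with $T:S\to\mathcal L(X,Y)$, gives the vector variational inequality (VVIC).

**Definition 2.2.** Let $d\in\{1,2,\dots,\infty\}$. A mapping $f:S\to W$ is *$d$-smooth at $\bar x$* if it is continuous on a punctured neighborhood of $\bar x$ and the following holds. There are $f'(\bar x)\in\mathcal L(X,W)$ and a positive nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$r(u)=f(\bar x+u)-f(\bar x)-f'(\bar x)u$$
satisfies, on each linear subspace $E\subset X$ with $\dim E\le d$,
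$$\|r(u)-r(v)\|\le M_E\,\omega(t)\|u-v\|\qquad(u,v\in E,\ \ \|u\|,\|v\|\le t\le\delta_E)\tag{2}$$
for some $M_E,\delta_E>0$. For $d=\infty$ all subspaces are allowed.

**Remark 2.1.** Being $\infty$-smooth is the same as being strictly differentiable at $\bar x$. Hence $C^1$ mappings are $d$-smooth for all $d$.

For finite $d$, suppose that $f$ is continuous and has a bounded linear Gâteaux derivative at $\bar x$. If its restriction to each $\bar x+E$, $\dim E\le d$, is $C^2$ near $\bar x$, then $f$ is $d$-smooth with $\omega(t)=t$.

For another example, let $J$ be an injective compact operator on $\ell^2$, let $v\neq0$, and put
$$f(u)=u+\|u\|^4\|Ju\|^{-2}v,\qquad f(0)=0.$$
The remainder is smooth off $0$ and homogeneous of degree two, so $f$ is $d$-smooth at $0$ for every finite $d$. Yet $f$ is unbounded on every neighborhood of $0$.

**Definition 2.3.** The mapping $g$ is *Hadamard differentiable* at $\bar x$, with derivative $g'(\bar x)\in\mathcal L(X,Z)$, if $(g(\bar x+th')-g(\bar x))/t\to g'(\bar x)h$ as $t\downarrow0$ and $h'\to h$, for every $h\in X$.

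Our substitute for Ljusternik's theorem is the following lemma, proved in the appendix.

**Lemma 2.1.** *Let $D\subset W$ be a closed convex cone and let $f:S\to W$ be $d(D)$-smooth at $\bar x$, with $f'(\bar x)(X)+D=W$. Put $L=\{h:f'(\bar x)h\in-D\}$. For every $h$ in a dense subset of $L$ there are vectors $u(t)=o(t)$ such that*
$$f(\bar x+th+u(t))-f(\bar x)-tf'(\bar x)h\in-D\quad\text{for all small }t>0.\tag{3}$$

We use two known results.

**Lemma 2.2** (see [3, Theorem 2.1]). *Let $P\subset V$ and $D\subset W$ be closed convex cones, and let $\Psi\in\mathcal L(V,W)$ satisfy $\Psi(P)+D=W$. There is $N>0$ such that every $w\in W$ admits $k\in P$ with $\|k\|\le N\|w\|$ and $w+\Psi k\in-D$.*

**Lemma 2.3** (see [15] and the introduction of [16]). *There is an absolute constant $k_0$ such that the closed unit ball of every infinite-dimensional Banach space admits a $k_0$-Lipschitz retraction onto the unit sphere.*

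The next consequence of Lemma 2.3 is needed only for Theorem 3.3. Its proof is also in the appendix.

**Lemma 2.4.** *There is an absolute constant $\Lambda\ge1$ with the following property. Let $H\subset H'$ be closed subspaces of $Y$ with $\dim H'/H=\infty$, and let $e_n\in Y$, $\|e_n\|\le4$, for $n\ge1$. Then there is a continuous $p:Y\to H'$ such that*
$$\|p(y)\|\le\Lambda,\qquad\operatorname{dist}(y+p(y),H)\ge1,\tag{4}$$
$$\Big\|p\Big(ay+v+\sum_nw_ne_n\Big)-p(y)\Big\|\le\Lambda\Big(|a-1|+\sum_n2^n|w_n|\Big)\tag{5}$$
*for all $y\in Y$, $v\in H$, $a\in\mathbb R$ and real $w_n$ with $\sum2^n|w_n|<\infty$.*

## 3. Optimality Condition

The multiplier rule under study is
$$y^*\in C^*,\quad z^*\in K^*,\quad y^*\circ F'_{\bar x}(\bar x)+z^*\circ g'(\bar x)=0,\quad z^*(g(\bar x))=0.\tag{6}$$
Since $S$ is open, the operator equation is equivalent to the inequality on $S$ used in [1].

**Theorem 3.1.** *Let $\operatorname{int}K\ne\emptyset$, and let $\bar x$ be an efficient solution of the VEPC with $F(\bar x,\bar x)=0$. Suppose that $F_{\bar x}$ is $d(C)$-smooth at $\bar x$, that $g$ is Hadamard differentiable at $\bar x$, and that $F'_{\bar x}(\bar x)(X)+C=Y$. Then (6) has a solution with $z^*\ne0$.*

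*Moreover, $y^*\neq0$ if $g(\bar x)+g'(\bar x)h\in-\operatorname{int}K$ for some $h$, in particular if $g'(\bar x)$ is surjective.*

*Proof.* Write $\Phi=F'_{\bar x}(\bar x)$, $\Gamma=g'(\bar x)$ and $L=\Phi^{-1}(-C)$. Consider the convex set
$$M=\{(\Phi h+c,\ g(\bar x)+\Gamma h+k):h\in X,\ c\in C,\ k\in\operatorname{int}K\}.$$
By Lemma 2.2, any small change in the first component can be produced by adding a small vector to $h$ and an element of $C$ to $c$. Small changes in the second component can be absorbed in $k$. Thus $M$ is open.

Suppose $(0,0)\in M$. Then some $h\in L$ satisfies $g(\bar x)+\Gamma h\in-\operatorname{int}K$. Fix $c\in C\setminus\{0\}$ and choose $h_c$ with $\Phi h_c\in-c-C$. Since $C$ is pointed, adding a small positive multiple of $h_c$ to $h$ gives
$$\Phi h\in-C\setminus\{0\},\qquad g(\bar x)+\Gamma h\in-\operatorname{int}K.$$
These conditions define a relatively open subset of $L$. By Lemma 2.1 we may therefore assume that $h$ also satisfies (3) for $f=F_{\bar x}$ and $D=C$. For small $t>0$, the point $x_t=\bar x+th+u(t)$ lies in $S$ and
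$$F(\bar x,x_t)\in t\Phi h-C\subset-C\setminus\{0\},$$
$$g(x_t)=(1-t)g(\bar x)+t\big(g(\bar x)+\Gamma h+o(1)\big)\in-K.$$
This contradicts efficiency.

Hence some $(y^*,z^*)\in Y^*\times Z^*$ is strictly positive on $M$. Scaling $h$, $c$ and $k$ gives $y^*\Phi+z^*\Gamma=0$, $y^*\in C^*$, $z^*\in K^*$ and $z^*(g(\bar x))\ge0$. As $g(\bar x)\in-K$, we obtain (6). The set $M$ contains points with first component $0$, so $z^*\neq0$.

Finally, if $y^*=0$, then $z^*(g(\bar x)+\Gamma h)=0$ for all $h$, whereas $z^*$ is negative on $-\operatorname{int}K$. This proves the last assertion. ∎

The next theorem does not require $K$ to have interior points.

**Theorem 3.2.** *Let $\bar x$ be an efficient solution of the VEPC with $F(\bar x,\bar x)=0$. Suppose that $(F_{\bar x},g)$ is continuous at $\bar x$ and $d(C\times K)$-smooth there. Then the cone*
$$M_0=\{(F'_{\bar x}(\bar x)h+c,\ g'(\bar x)h+\lambda g(\bar x)+k):h\in X,\ \lambda\in\mathbb R,\ c\in C,\ k\in K\}$$
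*is different from $Y\times Z$. If $M_0$ is closed, or has nonempty interior in its closed linear span, then (6) has a solution $(y^*,z^*)\ne(0,0)$.*

*Proof.* Suppose $M_0=Y\times Z$. The mapping
$$f(x,\lambda)=(F_{\bar x}(x),\ g(x)+\lambda g(\bar x))$$
has a remainder independent of $\lambda$, so it satisfies the hypotheses of Lemma 2.1 at $(\bar x,0)$ with $D=C\times K$. As in the preceding proof, the pairs $(h,\lambda)\in L$ with $F'_{\bar x}(\bar x)h\neq0$ form a nonempty relatively open subset of $L$. Lemma 2.1 therefore gives $x_t\to\bar x$ and $\lambda_t\to0$ such that, for small $t$,
$$F(\bar x,x_t)\in-C\setminus\{0\},\qquad g(x_t)\in(1-\lambda_t)g(\bar x)-K\subset-K.$$
This contradicts efficiency.

Under either additional assumption, the proper convex cone $M_0$ cannot be dense. Any nonzero functional that is nonnegative on $M_0$ satisfies (6). ∎

We now show that $d(C)$ cannot be lowered in Theorem 3.1, for any cone.

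**Theorem 3.3.** *Suppose $d(C)>1$. Let $X=Z=\mathbb R\times Y$ with the maximum norm, let $K=\{(t,y):\|y\|\le t\}$, and let $g(x)=-x$. There are an open ball $S$ centered at $0$ and a continuous $f:S\to Y$ such that:*

(a) *$f$ is $d$-smooth at $0$, with $\omega(t)=t$, for every integer $1\le d<d(C)$;*

(b) *$f(0)=0$ and $f'(0)(t,y)=y$, so that both $f'(0)$ and $g'(0)$ are surjective;*

(c) *$0$ is an efficient solution of the VOPC, but (6) has only the zero solution.*

*Proof.* Under (b), condition (6) gives $z^*(t,y)=y^*(y)$. Thus $z^*$ vanishes at $(1,0)\in\operatorname{int}K$, and both multipliers are zero. It remains to construct a continuous $f$ satisfying (a), (b) and
$$f(t,y)\notin-C\setminus\{0\}\qquad\text{for }(t,y)\in S,\ \ t>0,\ \ \|y\|\le t.\tag{7}$$

Put $Y_0=\overline{C-C}$ and
$$\Omega=\{c-c':c,c'\in C,\ \|c\|,\|c'\|\le1\}.$$
If $\overline\Omega$ is a neighborhood of $0$ in $Y_0$, successive approximation writes each small $y\in Y_0$ as $\sum_{n\ge0}2^{-n}(c_n-c'_n)$, with $c_n,c_n'\in C$ of norm at most $1$. Then $C-C=Y_0$. Consequently,
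$$C-C\text{ not closed}\ \Longrightarrow\ \overline\Omega\text{ has empty interior in }Y_0.\tag{8}$$

**Case 1: $1\le m\le\infty$.** Let $S$ have radius $1/2$, and let $\pi:Y\to Y/Y_0$ be the quotient map. Choose unit vectors $u_1,\dots,u_m$ (a sequence if $m=\infty$) whose images under $\pi$ are linearly independent.

If $m=\infty$ or $C-C$ is closed, put $u_0=0$ and $\beta(t)=t^2$. Otherwise, use (8) and Baire's theorem to choose $u_0\in Y_0\setminus\bigcup_nn\overline\Omega$, and put $\beta(t)=\operatorname{dist}(t^2u_0,\Omega)$. In both situations $\beta(t)>0$ for $t\ne0$ and $\beta(t)=O(t^2)$. The curve
$$\gamma(t)=t^2u_0+\beta(t)\sum_{i=1}^mt^iu_i$$
has Lipschitz constant $O(\tau)$ on $[-\tau,\tau]$. Define the open set
$$G=\{(t,y)\in S:t>0,\ \operatorname{dist}(y-\gamma(t),-C)<\beta(t)e^{-1/t}\}.$$

We claim that each subspace $E$ of finite dimension less than $d(C)$ misses $G$ near $0$. Suppose instead that $(t_n,y_n)\in E\cap G$ and $t_n\to0$. Let $\widehat E=\{(t,\pi y):(t,y)\in E\}$. If a bounded functional vanishes on $\widehat E$, its values $a_0$ at $(1,0)$ and $a_i$ at $(0,\pi u_i)$ form a bounded family and satisfy
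$$a_0t_n+\beta(t_n)\sum_{i=1}^ma_it_n^i=O\big(\beta(t_n)e^{-1/t_n}\big).$$
Successively, $a_0=0$, $a_1=0$, and so on. Thus $\widehat E$ contains $(1,0)$ and all $(0,\pi u_i)$, and $\dim E\ge m+1$. This proves the claim when $m=\infty$ or $C-C$ is closed.

In the remaining situation $\dim E=m+1$, so $E\to\widehat E$ is an isomorphism. Let $(1,h)$ be the preimage of $(1,0)$. Since $\pi y_n=O(t_n\beta(t_n))$, we get $y_n=t_nh+O(t_n\beta(t_n))$. The definition of $G$ now gives $c_n\in C$ with
$$t_nu_0=h+c_n+O(\beta(t_n)).$$
Hence $c_n\to-h\in C$, and $t_n(h+c_n)\in\Omega$ for large $n$. It follows that
$$\beta(t_n)=\operatorname{dist}(t_n^2u_0,\Omega)=O(t_n\beta(t_n)),$$
which is impossible. The claim is proved.

The set
$$\Sigma=\{(t,y)\in S:t>0,\ \|y\|\le t,\ y-\gamma(t)\in-C\}$$
is closed in $S\setminus\{0\}$ and contained in $G$. Choose a continuous $\chi:S\setminus\{0\}\to[0,1]$ equal to $0$ on $\Sigma$ and to $1$ outside $G$. Put
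$$f(t,y)=\chi(t,y)(y-\gamma(t)),\qquad f(0)=0.$$
This mapping is continuous and satisfies (7). On each $E$ as in the claim it equals $y-\gamma(t)$ near $0$, which gives (a) and (b).

**Case 2: $C-C=Y$ and $\operatorname{int}C=\emptyset$.** Here $d(C)=2$. First observe that $C\not\subset G-C$ for every finite-dimensional subspace $G\subset Y$. Indeed, write a basis of $G$ as $a_i-b_i$ with $a_i,b_i\in C$, and put $c=\sum(a_i+b_i)$. The inclusion would imply
$$Y=C-C\subset G-C\subset\bigcup_n(nc-C),$$
contrary to Baire's theorem.

For $j\ge0$ take a locally finite continuous partition of unity $(\lambda_\alpha)_{\alpha\in I_j}$ on $Y$ and points $y_\alpha$ such that $\|h-y_\alpha\|\le2^{-j}$ whenever $\lambda_\alpha(h)>0$. Take the index sets $I_j$ disjoint. For every nonempty finite $\sigma\subset I_j\cup I_{j+1}$ choose a unit vector
$$v_\sigma\in C\setminus\big(\operatorname{span}\{y_\alpha:\alpha\in\sigma\}-C\big).$$
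Define
$$w(h)=\sum_{j\ge0}2^{-j}\sum_{\sigma\subset I_j\cup I_{j+1}}\Big(\prod_{\alpha\in\sigma}\lambda_\alpha(h)\Big)v_\sigma.$$
Each inner sum is locally finite and has norm at most $\prod_{\alpha\in I_j\cup I_{j+1}}(1+\lambda_\alpha(h))\le\exp 2$. So $w:Y\to C$ is bounded and continuous.

Put $a(2^{-j},h)=\sum_{\alpha\in I_j}\lambda_\alpha(h)y_\alpha$, and extend $a(t,h)$ to $0<t\le1$ by affine interpolation in $t$. Then $\|a(t,h)-h\|\le t$, and $a(\cdot,h)$ is $3$-Lipschitz. On the open unit ball $S$ define
$$f(t,th)=t\,a(t,h)+t^2w(h)\quad(t>0),\qquad f(t,y)=y\quad(t\le0).$$
We have $f(t,y)-y=O(t^2)$ uniformly in $y$. Thus $f$ is continuous, and even Fréchet differentiable at $0$. The bounds on $a$ give (2) on every line, with $\omega(t)=t$.

Suppose $f(t,th)\in-C$ with $2^{-j-1}\le t\le2^{-j}$. Let $\sigma=\{\alpha\in I_j\cup I_{j+1}:\lambda_\alpha(h)>0\}$. Then $a(t,h)\in\operatorname{span}\{y_\alpha:\alpha\in\sigma\}$, and $w(h)\in\mu v_\sigma+C$ for some $\mu>0$. This contradicts the choice of $v_\sigma$ and proves (7).

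**Case 3: $C-C$ is dense and different from $Y$.** Here $d(C)=3$. For $j\ge2$ put $\delta_j=4^{-j}$ and $\eta_j=(8\Lambda)^{-j}$, with $\Lambda$ from Lemma 2.4. Split the positive integers into infinite sets $I_j$, $j\ge2$, and put $n_j=\min I_j$.

*A biorthogonal system.* We choose $\varphi_n\in Y^*$ and $e_n\in Y$ with $\varphi_n(e_n)=1$, $\varphi_n(e_k)=0$ for $k\neq n$, and
$$\|\varphi_n\|=1,\qquad\|e_n\|\le4,\qquad|\varphi_n(c)|\le4^{-n-2}\eta_j\|c\|\quad(c\in C,\ n\in I_j).\tag{9}$$
By (8) and separation, there is a sequence of unit functionals tending to zero uniformly on $\Omega$. It is weak* null, since $C-C$ is dense. Subtracting Hahn–Banach extensions of their restrictions and normalizing, we can make them vanish on any given finite-dimensional subspace.

At step $n$, let $\mathcal F=\operatorname{span}\{\varphi_k:k<n\}$. Take finitely many unit vectors on which each $\psi\in\mathcal F$ attains at least $\|\psi\|/2$. Choose $\varphi_n$ as in (9), vanishing on these vectors and on $e_1,\dots,e_{n-1}$. For $\psi\in\mathcal F$,
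$$\|\varphi_n-\psi\|\ge\max\{\|\psi\|/2,\ 1-\|\psi\|\}\ge1/3.$$
Hence $\varphi_n$ has norm at least $1/3$ on $\bigcap_{k<n}\ker\varphi_k$, and $e_n$ can be chosen there.

*Definition of $f$.* Put
$$J_j=\bigcup_{i\ge j}(I_i\setminus\{n_i\}),\qquad H_j=\bigcap_{n\in J_j}\ker\varphi_n.$$
Then $H_j\subset H_{j+1}$, $\dim H_{j+1}/H_j=\infty$, and every $e_{n_i}$ lies in every $H_j$. For $c\in C$, (9) gives
$$c-\sum_{n\in J_j}\varphi_n(c)e_n\in H_j,\qquad\sum_{n\in J_j}2^n|\varphi_n(c)|\le\frac{\eta_j\|c\|}{16}.\tag{10}$$
Let $p_j:Y\to H_{j+1}$ be given by Lemma 2.4 for $H_j\subset H_{j+1}$, and put $P_j(y)=\eta_jp_j(y/\eta_j)$.

Choose $2^{j+2}$-Lipschitz functions $\beta_j:\mathbb R\to[0,1]$ equal to $1$ on $[2^{-j-1},2^{-j}]$ and to $0$ outside $(2^{-j-2},2^{-j+1})$. Set
$$\Sigma_j=\{y:\|y\|\le2^{-j},\ \operatorname{dist}(y,-C)\le22\delta_j,\ |\varphi_{n_j}(y)|\ge\delta_j/2\},$$
$$\chi_j(y)=\max\{0,\ 1-4\operatorname{dist}(y,\Sigma_j)/\delta_j\},$$
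$$f(t,y)=y+\sum_{j\ge2}\beta_j(t)\big(\delta_je_{n_j}+\chi_j(y)P_j(y)\big).$$
For $t\in[2^{-j-1},2^{-j}]$ only the terms $j-1$, $j$, $j+1$ can be nonzero. Since $\eta_{j-1}/\delta_j\to0$, for large $j$ we have
$$\|f(t,y)-y\|\le21\delta_j+3\Lambda\eta_{j-1}\le22\delta_j.$$
In particular $f$ is continuous and (b) holds.

*Proof of (7).* Let $j$ be large, let $t$ lie in this interval, and suppose that $\|y\|\le t$ and $f(t,y)=-c$ with $c\in C$. Then $\|c\|\le1$, and applying $\varphi_{n_j}$ gives
$$|\varphi_{n_j}(y)+\delta_j|\le3\Lambda\eta_{j-1}+\eta_j\le\delta_j/2.$$
Thus $y\in\Sigma_j$ and $\chi_j(y)=1$. The vector $P_{j-1}(y)$ and all $e_{n_i}$ belong to $H_j$. By (4) and (10),
$$\eta_j\le\operatorname{dist}(y+P_j(y),H_j)\le\operatorname{dist}(c,H_j)+\Lambda\eta_{j+1}\le\eta_j/4+\eta_j/8,$$
a contradiction. So (7) holds on a small ball $S$.

*Proof of (a).* Fix a two-dimensional subspace $E\subset X$. It suffices to show that, for large $j$, the $j$-th term of the series has Lipschitz constant $O(2^{-j})$ on $E$, with constants depending on $E$. Indeed, only terms with $2^{-j-2}<\tau$ contribute on the ball of radius $\tau$. The required bound is clear for $\beta_j\delta_je_{n_j}$.

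Let $G_j=\{(t,y):\beta_j(t)\chi_j(y)>0\}$. We may assume that $E$ meets infinitely many $G_j$. On $G_j$,
$$t>2^{-j-2},\quad\|y\|\le8t,\quad\operatorname{dist}(y,-C)\le23\delta_j,\quad|\varphi_{n_j}(y)|\ge\delta_j/4.$$
Taking a cluster point of the corresponding vectors $(1,y/t)$, we find $(1,h)\in E$ with $h\in-C$. Write $E=\{(t,th+sk):t,s\in\mathbb R\}$ with $\|k\|=1$. By (9), on $E\cap G_j$ we have $|s|\ge\delta_j/4-\eta_j\|h\|\ge\delta_j/8$ for large $j$.

Take two points $(t,y),(t',y')\in E\cap G_j$, with coordinates $s,s'$, and put $a=s'/s$. Then $y'=ay+(t'-at)h$. By (5), and (10) applied to $-h$,
$$\|P_j(y')-P_j(y)\|\le\Lambda\eta_j\big(|a-1|+|t'-at|\,\|h\|\big)\le O(\eta_j/\delta_j)\big(|t-t'|+|s-s'|\big).$$
The factor $\beta_j\chi_j$ vanishes off $G_j$ and has Lipschitz constant $O(1/\delta_j)$, while $\|P_j\|\le\Lambda\eta_j$. Hence $\beta_j\chi_jP_j$ has Lipschitz constant $O(\eta_j/\delta_j)=O(2^{-j})$ on all of $E$. ∎

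**Remark 3.1.** Apply Theorem 3.3 to a ray in an infinite-dimensional space $Y$. The resulting $f$ is $d$-smooth for every finite $d$ and has surjective derivative. By (7), the equation $f(x+u)=f'(0)x$ cannot be solved with $u=o(\|x\|)$ for all small $x$. Thus the Ljusternik lemma used in [1] is false under our smoothness assumption.

**Remark 3.2.** Neither the common rate $\omega$ nor continuity can be omitted from Definition 2.2. Take $X,K,g$ as in Theorem 3.3, with $C$ the positive cone.

For $Y=L^2(0,1)$, let $v\ge0$ in $Y$ be essentially unbounded and put $f(t,y)=\arctan y+t^2v$. This mapping is locally Lipschitz, is $C^1$ on every finite-dimensional subspace by dominated convergence, and satisfies (b) and (7).

For $Y=\ell^2$, let $(t_\alpha,b_\alpha)$ be a Hamel basis of $X$, with coordinate functionals $\lambda_\alpha$. Choose $v_\alpha\in\ell^2$ with positive entries and $b_\alpha(n)/v_\alpha(n)\to0$. Then $f(t,y)=y+\sum_\alpha\lambda_\alpha(t,y)^2v_\alpha$ is polynomial on each finite-dimensional subspace. It satisfies (b) and (7), since its value at any nonzero point has eventually positive entries.

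## 4. Application

A generating cone has $d(C)\le2$. In particular, $d(C)=2$ for the positive cones of $c_0$, $\ell^p$ and $L^p(0,1)$, $1\le p<\infty$. By contrast, the cone of nonnegative nonincreasing sequences in $\ell^2$ has $d(C)=3$: its span contains all finitely supported sequences, but only sequences of bounded variation.

For generating cones the smoothness hypothesis can be checked on real functions of two real variables. We say that $f:S\to W$ has *property* (P) at $\bar x$ if it is continuous, has a bounded linear Gâteaux derivative at $\bar x$, and each function
$$(s,t)\mapsto w^*\big(f(\bar x+sh+tk)\big),\qquad h,k\in X,\ w^*\in W^*,$$
is $C^2$ on some neighborhood of the origin.

**Theorem 4.1.** *Let $C$ be generating and $\operatorname{int}K\ne\emptyset$. Let $\bar x$ be an efficient solution of the VOPC at which $f$ has property* (P), *$g$ is Hadamard differentiable, and $f'(\bar x)(X)+C=Y$. Then there are $y^*\in C^*$ and $z^*\in K^*\setminus\{0\}$ with*
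$$y^*\circ f'(\bar x)+z^*\circ g'(\bar x)=0,\qquad z^*(g(\bar x))=0.$$

*Proof.* Fix $E$ with $\dim E\le2$, and let $r$ be the remainder of $f$. For large $n$, consider the set of $y^*\in Y^*$ such that
$$|y^*(r(u)-r(v))|\le nt\|u-v\|\qquad(u,v\in E,\ \ \|u\|,\|v\|\le t\le1/n).$$
These sets are closed, convex and symmetric, and by (P) they cover $Y^*$. One of them therefore contains a ball about $0$. Taking the supremum over that ball gives (2) with $\omega(t)=t$. Thus $f$ is $2$-smooth, and Theorem 3.1 applies. ∎

**Theorem 4.2.** *Let $C$ and $K$ be generating, and let $\bar x$ be an efficient solution of the VVIC at which $g$ has property* (P). *Suppose that the cone*
$$(T\bar x,g'(\bar x))(X)+C\times(K+\mathbb Rg(\bar x))$$
*is closed or has nonempty interior in its closed linear span. Then there is a nonzero pair $(y^*,z^*)\in C^*\times K^*$ with*
$$y^*\circ T\bar x+z^*\circ g'(\bar x)=0,\qquad z^*(g(\bar x))=0.$$

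*Proof.* The mapping $F_{\bar x}$ is continuous and affine, and $g$ is $2$-smooth by the preceding proof. Since $d(C\times K)\le2$, Theorem 3.2 applies. ∎

## 5. Appendix

Let $f$, $D$ and $L$ be as in Lemma 2.1. Write $\Phi=f'(\bar x)$ and $r_t(x)=r(tx)/t$. By (2), $r_t(h)\to0$ as $t\downarrow0$ for each $h$. With $u(t)=tv(t)$, conclusion (3) becomes
$$v(t)\to0,\qquad\Phi v(t)+r_t(h+v(t))\in-D.\tag{11}$$

**Lemma A.** *Let $h\ne0$, let $P\subset V$ be a closed convex cone, and let $J\in\mathcal L(V,X)$ satisfy $\Phi J(P)+D=W$. Suppose that there are $\rho>0$ and $\varepsilon(t)\to0$ such that, for small $t>0$,*
$$\|r_t(h+Jp+Jk)-r_t(h+Jp)\|\le\varepsilon(t)\|k\|\qquad(p,k\in P,\ \ \|p\|,\|k\|\le\rho).\tag{12}$$
*Then (11) has a solution.*

*Proof.* We may assume $\rho\|J\|<\|h\|$. Let $N$ be given by Lemma 2.2 for $\Psi=\Phi J$. Put $w_0=r_t(h)$ and $p_0=0$, and take $t$ so small that $N\varepsilon(t)\le1/2$ and $2N\|w_0\|\le\rho$. Recursively choose $k_n\in P$ with $\|k_n\|\le N\|w_n\|$ and $w_n+\Phi Jk_n\in-D$, and put
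$$p_{n+1}=p_n+k_n,\qquad w_{n+1}=r_t(h+Jp_{n+1})-r_t(h+Jp_n).$$
By induction and (12), $\|k_n\|\le2^{-n}N\|w_0\|$ and $\|p_n\|\le\rho$. So $p_n\to p$ with $\|p\|\le2N\|r_t(h)\|$. Adding the inclusions gives
$$\Phi Jp_{n+1}+r_t(h+Jp_n)\in-D.$$
For small $t$, the mapping $r_t$ is continuous at $h+Jp\ne0$. Passing to the limit yields (11) with $v(t)=Jp$. ∎

**Proof of Lemma 2.1.** If $d(D)=\infty$, then (12) holds for every $h\neq0$, with $P=V=X$ and $J$ the identity. For $h=0$, (3) is trivial.

If $\operatorname{int}D\ne\emptyset$, the condition $\Phi(X)+D=W$ provides a vector $h$ with $\Phi h\in-\operatorname{int}D$, and such vectors are dense in $L$. For these, (2) on the line $\mathbb Rh$ shows that $v(t)=\omega(2t\|h\|)^{1/2}h$ satisfies (11).

Now let $2\le d(D)<\infty$. Put $q=d(D)-1$ and $m=\operatorname{codim}\overline{D-D}$, and give $\mathbb R^q$ the Euclidean norm. By homogeneity, it suffices to find a vector satisfying (11) in each set
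$$U=\{h\in L:\|h-\hat h\|<\epsilon\},\qquad\hat h\in L,\quad\|\hat h\|=1,\quad0<\epsilon<1/2.$$

*Step 1: the category argument.* Let $\mathcal T$ be the set of $T\in\mathcal L(\mathbb R^q,X)$ with $\|T\|<1/4$. If $D-D$ is closed, require in addition that
$$\Phi T(\mathbb R^q)+(D-D)=W.\tag{13}$$
In that case $\Phi$ induces a surjection onto $W/(D-D)$, which has dimension $m\le q$. So $\mathcal T$ is nonempty and open in both cases.

For large $n$, let $G_n$ consist of the pairs $(h,T)\in U\times\mathcal T$ such that
$$\|r_t(h+Ts)-r_t(h+Ts')\|\le n\,\omega(2t)|s-s'|\qquad(0<t\le1/n,\ \ |s|,|s'|\le1).\tag{14}$$
Here $1/4\le\|h+Ts\|\le2$, so $G_n$ is relatively closed by the continuity assumption. By (2) on $\mathbb Rh+T(\mathbb R^q)$, the sets $G_n$ cover $U\times\mathcal T$. This is an open subset of the complete metric space $L\times\mathcal L(\mathbb R^q,X)$.

Baire's theorem gives $n$, $(h_0,T_0)\in U\times\mathcal T$ and $\delta\in(0,1]$ such that $(h,T)\in G_n$ whenever
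$$h\in L,\qquad\|h-h_0\|\le\delta,\qquad\|T-T_0\|\le\delta.$$
Call such pairs *admissible*, and write $\kappa(t)=n\omega(2t)$.

*Step 2: $D-D$ is closed.* Take $V=X\times\mathbb R^q$ with the sum norm, $P=L\times\mathbb R^q$ and $J(l,s)=l+T_0s$. For $c\in D$ we can write $-c=\Phi l+c'$ with $c'\in D$, and then $l\in L$. Hence $D-D\subset\Phi(L)+D$, and (13) gives $\Phi J(P)+D=W$.

Let $(l,s),(l',s')\in P$ have norms at most $\delta/2$, and put $x=h_0+l+T_0s$. Write $l'=\theta b$ with $\theta=\|l'\|/\delta\le1/2$, $b\in L$ and $\|b\|\le\delta$. Write $s=|s|e$ with $|e|=1$. The pair
$$h=h_0+l+|s|b,\qquad T=T_0-\langle e,\cdot\rangle b$$
is admissible, and
$$h+Ts=x,\qquad h+T(s-\theta e)=(h_0+l+l')+T_0(s-\theta e).$$
Apply (14) to this pair between $s$ and $s-\theta e$. Then apply it to the admissible pair $(h_0+l+l',T_0)$ between $s-\theta e$ and $s+s'$. We obtain
$$\|r_t(x+l'+T_0s')-r_t(x)\|\le\kappa(t)(2\theta+|s'|)\le\frac{2\kappa(t)}\delta\|(l',s')\|.$$
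This is (12) at $h_0\in U$, and Lemma A applies.

*Step 3: $D-D$ is not closed.* Now $q\ge2$ and $q>m$. The subspace $X_0=\Phi^{-1}(\overline{D-D})$ has codimension at most $m$.

We claim that $L-L$ is dense in $X_0$. For $x\in X_0$ write $\Phi x=c_1-c_2+w$, with $c_1,c_2\in D$ and $w$ arbitrarily small. Lemma 2.2 gives $k,l\in X$ with
$$\|k\|\le N\|w\|,\qquad w+\Phi k\in-D,\qquad c_1+\Phi l\in-D.$$
Both $l$ and $x+k+l$ lie in $L$. So $x+k\in L-L$, which proves the claim.

Choose orthonormal $e,e'\in\mathbb R^q$ with $T_0e\in X_0$. Choose $l_1,l_2\in L$ with $\|l_1-l_2-T_0e\|\le\delta/2$, and $\sigma\in(0,1/2]$ with $\sigma\|l_i\|\le\delta$ for $i=1,2$. Put
$$T_1=T_0+\langle e,\cdot\rangle(l_1-l_2-T_0e),\qquad h_i=h_0+\sigma l_i,\qquad a=T_1e'.$$
Then $h_1,h_2\in U$ and $h_1=h_2+\sigma T_1e$. For $\|x-h_1\|\le\sigma\delta/4$ and $\|b\|\le\delta/4$, set
$$T=T_1+\langle e,\cdot\rangle\frac{x-h_1}\sigma+\langle e',\cdot\rangle b.$$
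The pair $(h_2,T)$ is admissible, and $h_2+T(\sigma e+\theta e')=x+\theta(a+b)$. By (14),
$$\|r_t(x+\theta(a+b))-r_t(x)\|\le\kappa(t)\theta\qquad(0\le\theta\le1/2).\tag{15}$$

Let $\|p\|,\|k\|\le\sigma\delta/8$ with $k\neq0$, and put $\theta=4\|k\|/\delta$. Apply (15) to $(x,b)=(h_1+p,k/\theta)$ and to $(x,b)=(h_1+p+k,0)$. The point $x+\theta(a+b)$ is the same in both cases, so
$$\|r_t(h_1+p+k)-r_t(h_1+p)\|\le8\kappa(t)\|k\|/\delta.$$
This is (12) at $h_1\in U$, with $P=V=X$ and $J$ the identity. Lemma A completes the proof. ∎

**Proof of Lemma 2.4.** Let $Q:Y\to Y/H$ be the quotient map and $V=Q(H')$. Let $R$ be the retraction of Lemma 2.3 for $V$. Put $\psi(v)=R(v)-v$ on the unit ball of $V$ and $\psi(v)=0$ elsewhere. Then $\psi$ is $(k_0+1)$-Lipschitz, $\|\psi\|\le2$, and $\|v+\psi(v)\|\ge1$ on $V$. Set $\mu=1/(30(k_0+1))$.

Take a locally finite continuous partition of unity $(\lambda_\alpha)$ on $Y/H$ and points $z_\alpha$ such that $\|z-z_\alpha\|<\mu$ whenever $\lambda_\alpha(z)>0$. If $\operatorname{dist}(z_\alpha,V)<5\mu$, choose $v_\alpha\in V$ and $y_\alpha\in H'$ with
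$$\|z_\alpha-v_\alpha\|<5\mu,\qquad Qy_\alpha=\psi(v_\alpha),\qquad\|y_\alpha\|\le2\|\psi(v_\alpha)\|.$$
Otherwise put $y_\alpha=0$. The mapping $p_0=\sum\lambda_\alpha y_\alpha$ is continuous and bounded by $4$.

Let $\xi,\zeta_1,\zeta_2,\dots$ be independent random variables, with $\xi$ uniform on $[1,1+\mu]$ and $\zeta_n$ uniform on $[0,2^{-n-2}\mu]$. Then $\|\sum\zeta_nQe_n\|\le\mu$. The expectation
$$p_1(z)=\mathbb E\,p_0\Big(\xi z+\sum_n\zeta_nQe_n\Big)$$
defines a continuous mapping into $H'$, bounded by $4$. We claim that
$$\|z+Qp_1(z)\|\ge\mu\qquad(z\in Y/H).\tag{16}$$
This is clear if $\operatorname{dist}(z,V)\ge\mu$. If $\|z\|\ge2$, every $v_\alpha$ contributing to $p_1(z)$ has norm at least $2-7\mu>1$, so $p_1(z)=0$.

In the remaining case choose $v\in V$ with $\|z-v\|<\mu$. The argument of $p_0$ is within $3\mu$ of $z$. Every contributing index therefore satisfies $\|z_\alpha-v\|<5\mu$ and $\|v_\alpha-v\|<10\mu$. Hence $\|Qp_1(z)-\psi(v)\|\le1/3$, and
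$$\|z+Qp_1(z)\|\ge2/3-\mu\ge\mu.$$
This proves (16).

Translating a uniform distribution on an interval of length $b$ by $s$ changes its density by at most $2|s|/b$ in $L^1$. Replacing $z$ by $z+w_nQe_n$ amounts, for fixed $\xi$, to translating $\zeta_n$ by $\xi w_n$. Summing over $n$ and using the continuity of $p_1$, we get
$$\Big\|p_1\Big(z+\sum_nw_nQe_n\Big)-p_1(z)\Big\|\le\frac{64}\mu\sum_n2^n|w_n|.$$
For $a>0$, the densities of $a\xi$ and $\xi$ differ by at most $4|a-1|/\mu$ in $L^1$. Thus
$$\|p_1(az)-p_1(z)\|\le16|a-1|/\mu.$$
For $a\le0$ this inequality follows from the bound on $p_1$.

These estimates and (16) show that $p(y)=\mu^{-1}p_1(\mu Qy)$ satisfies (4) and (5) with $\Lambda=64/\mu^2$. ∎

## References

1. X. H. Gong, Optimality conditions for efficient solution to the vector equilibrium problems with constraints, *Taiwanese Journal of Mathematics*, **16** (2012), 1453-1473.
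2. S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM Journal on Numerical Analysis*, **13** (1976), 497-513.
3. J. Zowe and S. Kurcyusz, Regularity and stability for the mathematical programming problem in Banach spaces, *Applied Mathematics and Optimization*, **5** (1979), 49-62.
4. X. Liu, Q. Lü, H. Zhang and X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.
5. X. Y. Zheng and K. F. Ng, The Lagrange multiplier rule for multifunctions in Banach spaces, *SIAM Journal on Optimization*, **17** (2006), 1154-1175.
6. T. Q. Bao and B. S. Mordukhovich, Relative Pareto minimizers for multiobjective problems: existence and optimality conditions, *Mathematical Programming*, **122** (2010), 301-347.
7. M. Durea and R. Strugariu, On some Fermat rules for set-valued optimization problems, *Optimization*, **60** (2011), 575-591.
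8. T. Chelmuş, M. Durea and E.-A. Florea, Directional Pareto efficiency: concepts and optimality conditions, arXiv:1808.09133.
9. H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM Journal on Control*, **12** (1974), 229-236.
10. J. Blot, On the multiplier rules, arXiv:1409.2087.
11. H. Yilmaz, A generalization of multiplier rules for infinite-dimensional optimization problems, arXiv:2001.07480.
12. L. M. Graves, Some mapping theorems, *Duke Mathematical Journal*, **17** (1950), 111-114.
13. J. Bochnak and J. Siciak, Analytic functions in topological vector spaces, *Studia Mathematica*, **39** (1971), 77-112.
14. L. Zajíček, Fréchet differentiability via partial Fréchet differentiability, arXiv:2209.12679.
15. Y. Benyamini and Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, *Proceedings of the American Mathematical Society*, **88** (1983), 439-445.
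16. S. Mahesh, Improved bounds for the Lipschitz retraction constant in classical Banach spaces, arXiv:2609.13342.
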